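# A SHORT PROOF OF THE COUNTABLE POLICY SET THEOREM

Claude

*Autonomous unpublished manuscript*

Consider a sequential decision problem with denumerable states and actions which starts at a fixed state and stops with probability one under every stationary policy. Rolph and Strauch proved that if the reward has uniformly bounded second moment, then the supremum of the expected reward over stationary policies is unchanged when they are required to take a prescribed action outside a finite set of states. We give a direct proof. For a nonnegative reward the assertion is a comparison of finite sums, and for a general reward $v$ it follows by applying that case to $(1+tv)^2$.

**1. Introduction.** The main theorem of Rolph and Strauch [4] reduces an uncountable family of stationary policies to a countable one, provided the process stops with probability one and the reward has uniformly bounded second moment. We observe (Theorem 1) that for nonnegative rewards the reduction is immediate and needs no moment condition. One line of algebra then gives the full result (Theorem 2), with the moment bound assumed only on the countable family.

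The proof in [4] first shows that the expected reward is continuous in the policy. It separates the reward into positive and negative parts, conditions on the largest state visited, passes to a subsequence, and shows by contradiction that paths reaching distant states contribute little. One can shorten this with the Cauchy–Schwarz inequality. One must then still show that two nearby policies give those paths the same probability, that this probability tends to zero, and that the reward on them is small. Alternatively, one can verify convergence of the path distributions and uniform integrability, and quote a Fatou lemma for varying measures such as Theorem 4.4 of [1]. The proof below uses no topology or convergence of distributions, and it estimates neither the probability nor the reward of the omitted paths. Their contribution is a sum of nonnegative terms, which is simply dropped.

We also recover the continuity theorem of [4] (Corollary 1) and, under its additional uniformity condition, the truncation theorem (Theorem 3). Neither is used in proving Theorem 2. For related finite state approximations see Fox [2].

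The ingredients are old. That the probability of a path involves only the actions prescribed along it is the idea of Lemma 1 of [4]; we derive it below. Theorem 1 is an elementary case of Fatou's lemma. Applying that lemma to an auxiliary nonnegative function is the textbook route to dominated convergence [5], and expanding a square with a free parameter is the textbook route to the Cauchy–Schwarz inequality. Our contribution is only to combine these devices into a proof of this theorem.

**2. Results.** We keep the model of [4]. The states and the actions are the positive integers, $q(\cdot\mid s,a)$ is the law of motion, and the initial state $s_1$ is fixed. The set of all maps from states to actions, or stationary policies, is $\Delta$. The policies which take action 1 at all but finitely many states form the countable set $\Delta_0$.

The process is observed until an event $B$, determined by its history, occurs. This is assumed to happen at a finite stage with probability one under every $\delta\in\Delta$. The possible stopped paths $h=(s_1,a_1,\dots,a_{n-1},s_n)$ form a countable set $H$. Under $\delta$, the path $h$ has probability

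$$P_\delta(h)=\prod_{k<n}\mathbf 1\{\delta(s_k)=a_k\}\,q(s_{k+1}\mid s_k,a_k).$$

From this formula,

$$P_\sigma(h)=P_\delta(h)\quad\text{if $\sigma$ and $\delta$ agree at the states on $h$.}\tag{1}$$

(Recording a last action $a_n$, or stopping at random given the history, adds factors to the product and leaves (1) intact.) A reward is any real function $v$ on $H$, and $E_\delta(v)=\sum_h v(h)P_\delta(h)$.

THEOREM 1. *If $w\ge 0$, then $E_\delta(w)\le\sup_{\sigma\in\Delta_0}E_\sigma(w)$ for every $\delta\in\Delta$, infinite values being allowed.*

PROOF. Let $F$ be a finite set of paths. Let $\sigma$ agree with $\delta$ at the finitely many states on these paths and take action 1 elsewhere. Then $\sigma\in\Delta_0$, and by (1),

$$\sum_{h\in F}w(h)P_\delta(h)=\sum_{h\in F}w(h)P_\sigma(h)\le E_\sigma(w).$$

Take the supremum over $F$. □

The main theorem now follows.

THEOREM 2. *If $E_\sigma(v^2)\le K<\infty$ for all $\sigma\in\Delta_0$, then $v$ is integrable under every $\delta\in\Delta$, and*

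$$\sup_{\delta\in\Delta}E_\delta(v)=\sup_{\sigma\in\Delta_0}E_\sigma(v).$$

PROOF. Let $\delta\in\Delta$. Theorem 1 gives $E_\delta(v^2)\le K$, so $v$ is integrable. Put $V=\sup_{\sigma\in\Delta_0}E_\sigma(v)$. For $t>0$, Theorem 1 with $w=(1+tv)^2$ gives

$$1+2tE_\delta(v)\;\le\;E_\delta\big((1+tv)^2\big)\;\le\;\sup_{\sigma\in\Delta_0}E_\sigma\big((1+tv)^2\big)\;\le\;1+2tV+t^2K.$$

Thus $E_\delta(v)\le V+tK/2$ for every $t>0$, and so $E_\delta(v)\le V$. Since $\Delta_0\subset\Delta$, the suprema are equal. □

This completes the proof of the main result of [4]. The same square also yields continuity in the cylinder topology, where a basic neighborhood of $\delta$ consists of the policies agreeing with $\delta$ on a given finite set of states.

COROLLARY 1. *Under the hypothesis of Theorem 2, $E_\delta(v)$ is continuous in $\delta$ for the cylinder topology.*

PROOF. As just shown, the bound $K$ holds on all of $\Delta$. Fix $\delta$ and $t>0$. Choose a finite $F\subset H$ such that, for both signs, the sum of $(1\pm tv)^2P_\delta$ over $F$ is within $t^2$ of its sum over $H$. If $\sigma\in\Delta$ agrees with $\delta$ at the states on the paths in $F$, then by (1),

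$$1\pm2tE_\delta(v)-t^2\le E_\sigma\big((1\pm tv)^2\big)\le1\pm2tE_\sigma(v)+t^2K.$$

Hence $|E_\sigma(v)-E_\delta(v)|\le t(K+1)/2$. □

For completeness we add the truncation theorem, whose proof is a quantitative form of the one in [4]. Write $\|h\|$ for the largest state on $h$, and $\Delta_m$ for the set of policies taking action 1 at every state above $m$.

THEOREM 3. *Assume the hypothesis of Theorem 2, and suppose that $\varepsilon_m=\sup_{\delta\in\Delta}P_\delta(\|h\|>m)\to0$. Then*

$$\sup_{\delta\in\Delta_m}E_\delta(v\mid\|h\|\le m)\longrightarrow\sup_{\delta\in\Delta}E_\delta(v).$$

PROOF. Take $m$ so large that $\varepsilon_m<1$. Under $P_\delta$, the function $u=v-E_\delta(v)$ has mean zero and second moment at most $K$. By the Cauchy–Schwarz inequality,

$$\big|E_\delta(v\mid\|h\|\le m)-E_\delta(v)\big|=\frac{\big|E_\delta(u\,\mathbf 1\{\|h\|>m\})\big|}{P_\delta(\|h\|\le m)}\le\frac{\sqrt{K\varepsilon_m}}{1-\varepsilon_m}.$$

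This bound is independent of $\delta$ and tends to zero. By (1), the conditional expectation is determined by the actions at states $1,\dots,m$, so its suprema over $\Delta_m$ and $\Delta$ coincide. □

Nonnegativity cannot be dropped from Theorem 1, and a bound on first absolute moments would not suffice in Theorem 2. The following variant of Example 2 of Piunovskiy and Zhang [3] shows both.

EXAMPLE 1. Start at state 2 and stop on reaching state 1. At a state $i\ge2$, action 2 is free and leads to 1 or $i+1$ with equal probabilities. Every other action costs $2^{i-2}$ and leads to 1. Let $v$ be minus the total cost. A policy which takes action 2 at every $i\ge2$ earns 0. Any other policy first departs from action 2 at some state $i\ge 2$. It reaches that state with probability $2^{-(i-2)}$, so its expected reward is $-1$. Thus $E_\delta(|v|)\le1$ for all $\delta$, while

$$\sup_{\delta\in\Delta}E_\delta(v)=0>-1=\sup_{\sigma\in\Delta_0}E_\sigma(v).$$

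**3. Applications.** We indicate how the reduction to $\Delta_0$ is obtained, in discrete time, for the three classes of problems considered in [4].

a. *Terminating problems.* If every stationary policy terminates with probability one, Theorem 2 applies to any total reward whose second moment is bounded on $\Delta_0$. If the total reward is bounded below, add a constant and use Theorem 1, with no moment condition.

b. *Positive and discounted problems.* Suppose the one-stage rewards are nonnegative. Apply Theorem 1 to the total reward, discounted or not, of the first $N$ stages. It shows that the expected $N$-stage reward of any $\delta\in\Delta$ is at most the supremum over $\Delta_0$ of the expected infinite stage reward. Now let $N\to\infty$. With a discount factor $0\le\beta<1$, it is enough that the one-stage rewards be bounded below, since adding $c$ to each of them adds $c/(1-\beta)$ to the return of every policy.

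c. *Average reward problems.* Suppose every stationary policy returns to $s_1$ with probability one. Let $R$ and $T\ge1$ be the reward and the length of a cycle, and suppose their second moments are bounded on $\Delta_0$. By the strong law of large numbers, the long run average reward of $\delta$ is $E_\delta(R)/E_\delta(T)$. The supremum $g$ of this ratio over $\Delta_0$ is finite, and $E_\sigma(R-gT)\le0$ for $\sigma\in\Delta_0$. Theorem 2 with $v=R-gT$ extends this inequality to $\Delta$, so $g$ is also the supremum over all stationary policies.

## REFERENCES

[1] Feinberg, E. A., Kasyanov, P. O. and Liang, Y. (2019). Fatou's lemma in its classic form and Lebesgue's convergence theorems for varying measures with applications to MDPs. arXiv:1902.01525.

[2] Fox, B. L. (1971). Finite-state approximations to denumerable-state dynamic programs. *J. Math. Anal. Appl.* **34** 665–670.

[3] Piunovskiy, A. and Zhang, Y. (2023). On the continuity of the projection mapping from strategic measures to occupation measures in absorbing Markov decision processes. arXiv:2311.14043.

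[4] Rolph, J. E. and Strauch, R. E. (1972). A countable policy set for sequential decision problems. *Ann. Math. Statist.* **43** 2078–2082.

[5] Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed., Chapter 1. McGraw-Hill, New York.
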